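# Unmatched data augmentation for binary regression with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balabdaoui and Chen augment a matched binary-regression sample with unpaired covariates and responses. The unpaired responses contribute a single number, their proportion of successes, and in fixed dimension the resulting gain has rank one and is never a loss. We ask what this number is worth when the dimension $p$ is proportional to the matched sample size $m$. For Gaussian covariates, we show that it can change the precision of all null coefficients at once. We compute the change to first order in $p/m$, and prove that the first-order term is favorable in every model if and only if the matched link is logistic. We then show that the semi-supervised estimator continues to exist after the matched sample becomes separable. Under an explicit sign condition, we find the sharp threshold at which it ceases to exist when unmatched data are abundant. The condition holds for logistic and probit regression whenever the two samples come from one population with unequal class probabilities. In that case the gain is unbounded near the separation threshold.

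## 1 Introduction

In binary regression, a response $Y\in\{0,1\}$ depends on covariates $X\in\mathbb R^p$ through $\mathbb P(Y=1\mid X)=H(\beta_0^\top X)$. Matched pairs may be scarce, while separate lists of covariates and responses are easy to obtain. Linear regression with such unmatched data was studied by Azadkia and Balabdaoui (2024) and Balabdaoui and Chen (2026a). The related use of population averages in likelihood inference goes back at least to Imbens and Lancaster (1994).

For binary responses, Balabdaoui and Chen (2026b) add a marginal Bernoulli log-likelihood to the matched log-likelihood and call the maximizer the SSLEMLE. For fixed $p$, its asymptotic covariance is that of the matched maximum likelihood estimator (MLE), minus a positive semidefinite matrix of rank at most one. So the unmatched data do no harm, and they leave $p-1$ directions untouched. Existence is proved there when the matched observations overlap, which is also when the matched MLE exists (Silvapulle, 1981; Albert and Anderson, 1984).

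A small matched sample is often small relative to $p$ as well. This leads to our question: *does one unmatched proportion still matter when $p$ is proportional to $m$, and is it still harmless?*

In this regime the logistic MLE ceases to exist at a sharp threshold (Cover, 1965; Candès and Sur, 2020), and it is biased below that threshold (Sur and Candès, 2019). Convex penalties are treated by Salehi et al. (2019) and Sterzinger (2026), and imbalanced classes by Lyu et al. (2025). Yuval and Rosset (2023) regularize generalized linear models by a convex loss built from unlabeled covariates.

Three works on constrained estimation are closest to ours.

- Sankaranarayanan et al. (2025) study affine constraints in the proportional regime. There, a fixed number of constraints has no effect at leading order.
- Han and Ren (2022) find the existence threshold of the logistic MLE restricted to a convex cone, when $\beta_0=0$.
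- Al-Ghattas (2026) shows that tightening a correct convex constraint can increase the risk of least squares at large noise levels.

The unmatched likelihood is not concave, and it pulls the estimator towards a curved hypersurface. None of these results applies to it.

**Our contributions.** First, we obtain the gain for the null coefficients to first order in $p/m$, for any limiting ratio of the two sample sizes (Theorem 2). Its coefficient is a perfect square for the logistic link, and is negative in some model for every other smooth link (Corollary 1). Second, we determine a sharp existence threshold for the SSLEMLE under a sign condition (Theorem 1). Third, we prove that in a common imbalanced population the critical separating hyperplane predicts the minority class too often (Theorem 4). This verifies the sign condition and shows that the new threshold strictly exceeds that of Candès and Sur. Fourth, we find the limit of the SSLEMLE between the two thresholds and just below the lower one, where the gain is unbounded (Theorem 3).

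**Organization of the paper.** Section 2 gives the model and treats existence. Section 3 studies the gain, Section 4 examines specific settings, and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2 Preliminaries and assumptions

We observe three independent i.i.d. samples: matched pairs $(X_i,Y_i)_{i\le m}$, covariates $(\tilde X_j)_{j\le n}$, and Bernoulli responses $(\tilde Y_j)_{j\le n}$ with mean $\pi=Q(\beta_0)$. Here
$$Q(\beta)=\mathbb E\tilde H(\beta^\top\tilde X),\qquad Q_n(\beta)=\frac1n\sum_{j=1}^n\tilde H(\beta^\top\tilde X_j),$$
and the links $H,\tilde H$ are known. Let $\bar Y$ be the average of the $\tilde Y_j$, and put $\rho_1=-\log H$ and $\rho_0=-\log(1-H)$. The matched MLE $\hat\beta_m$ and the SSLEMLE $\hat\beta_{n,m}$ minimize, respectively,
$$L(\beta)=\frac1m\sum_{i=1}^m\rho_{Y_i}(\beta^\top X_i),\qquad D(\beta)=L(\beta)+\frac nm\,\mathrm{KL}\big(\bar Y,Q_n(\beta)\big),$$
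where $\mathrm{KL}$ is the Bernoulli Kullback–Leibler divergence. The following assumptions hold throughout.

- **(A0)** $p/m\to\gamma\in(0,\infty)$ and $m/n\to\lambda\in[0,\infty)$ as $m\to\infty$.
- **(A1)** $H$ and $\tilde H$ are continuous increasing bijections from $\mathbb R$ to $(0,1)$. Both $H$ and $1-H$ are log-concave.
- **(A2)** $X=(V,W)$, $\tilde X=(\tilde V,\tilde W)$ and $\beta_0=(\theta_0,0)$. The blocks $V\sim\mathcal N(\mu,\Sigma)$ and $\tilde V\sim\mathcal N(\tilde\mu,\tilde\Sigma)$ lie in $\mathbb R^k$, and $\Sigma+\mu\mu^\top$ is invertible. The blocks $W,\tilde W$ are standard normal in $\mathbb R^{p-k}$ and independent of $V,\tilde V$. The quantities $k,\theta_0,\mu,\Sigma,\tilde\mu,\tilde\Sigma$ are fixed.

Singular covariances are allowed, so $V$ may contain an intercept. A Gaussian design shared by both samples takes this form, with $k\le2$, after a linear change of coordinates. We write $\beta=(\theta,w)$ and call the entries of $w$ the *null coefficients*.

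Put $\varepsilon=2Y-1$ and $x_\pm=\max(\pm x,0)$. The variable $Z$ is standard normal and independent of everything else, with density $\varphi$ and distribution function $\Phi$. We abbreviate "with probability tending to one" to whp. A vector $\beta$ *separates* if $\varepsilon_i\beta^\top X_i>0$ for all $i$.

By convexity of $\rho_0,\rho_1$ and the central limit theorem, for some $c_H>0$,
$$\rho_Y(x)\ge c_H(\varepsilon x)_-,\qquad D(\beta_0)=L(\beta_0)+o_P(1)\le\log2+o_P(1).\tag{1}$$
The function $x\mapsto\tilde H(\beta^\top x)$ is a mixture of indicators of half-spaces. The Vapnik–Chervonenkis and bounded differences inequalities (Vershynin, 2018) therefore give, for an absolute constant $C$,
$$\sup_\beta|Q_n(\beta)-Q(\beta)|\le C\sqrt{\gamma\lambda}+o_P(1).\tag{2}$$

### 2.1 A Gaussian comparison

The function
$$F(t)=\mathbb E(\varepsilon t^\top V+Z)_-^2,\qquad t\in\mathbb R^k,$$
is strictly convex and tends to infinity with $\|t\|$. Let $t_*$ be its minimizer, and put $\gamma_M=F(t_*)$. This is the threshold of Candès and Sur (2020): whp the matched MLE exists if $\gamma<\gamma_M$ and does not exist if $\gamma>\gamma_M$.

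Let $\rho\ge0$ be convex, with $|\rho(x)-\rho(y)|\le C(1+|x|+|y|)|x-y|$. For $s\ge0$, define
$$L^\rho(\beta)=\frac1m\sum_i\rho(\varepsilon_i\beta^\top X_i),\qquad 
\Psi^\rho_\gamma(\theta,s)=\min_{\mathbb E\Delta^2\le\gamma s^2}\mathbb E\rho(\varepsilon\theta^\top V+sZ+\Delta),$$
where $\Delta$ ranges over functions of $(V,Y,Z)$. The next lemma is a standard kind of consequence of Gordon's inequality, and similar variational formulas appear in Lyu et al. (2025). Appendix A contains a proof.

**Lemma 1.** *The function $\Psi^\rho_\gamma(\theta,s)$ is convex in $(\theta,s)$ and continuous in $(\theta,s,\gamma)$. Moreover:*

*(i) For compact $A\subset\mathbb R^k\times[0,\infty)$, we have $\min\{L^\rho(\theta,w):(\theta,\|w\|)\in A\}\ge\min_A\Psi^\rho_\gamma-o_P(1)$.*

*(ii) For fixed $(\theta,s)$, we have $\min_{\|w\|\le s}L^\rho(\theta,w)\le\Psi^\rho_\gamma(\theta,s)+o_P(1)$.*

*(iii) If $F(t)<\gamma$, then whp some $(t,w)$ with $\|w\|\le1$ separates.*

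### 2.2 Existence of the SSLEMLE

A vector $(t,w)$ with $\|w\|=1$ classifies a proportion $\Phi(z(t))$ of the unmatched population as successes, where
$$z(t)=\frac{\tilde\mu^\top t}{\sqrt{1+t^\top\tilde\Sigma t}}.$$
Put $q=\Phi^{-1}(\pi)$ and, with $\inf\emptyset=\infty$,
$$\gamma_U=\inf\{F(t):z(t)=q\}.$$
Then $\gamma_U>\gamma_M$ unless $z(t_*)=q$. The sign condition is the following.

- **(A3)** $q\ne0$ and $z(t_*)/q<1$.

**Theorem 1.** *(i) Let $\gamma<\gamma_U$. There are $\lambda_0>0$ and $R<\infty$ such that, if $\lambda\le\lambda_0$, then whp the SSLEMLE exists and every SSLEMLE has norm at most $R$.*

*(ii) Let $\gamma>\gamma_U$ and suppose that (A3) holds. Then, for every $\lambda$, whp the SSLEMLE does not exist.*

The proof is in Appendix A. The idea is that escaping to infinity along a separating direction pays only if that direction also predicts the right proportion of unmatched successes.

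## 3 The statistical gain for the null coefficients

The law of the data is unchanged when all $W_i$ and $\tilde W_j$ undergo the same rotation. If ties are broken equivariantly, the null block $\hat w$ of either estimator is therefore spherically symmetric. Each null coefficient is then $\|\hat w\|/\sqrt p$ times an independent, asymptotically standard normal variable. We accordingly define the gain as
$$G=\|\hat w_m\|\,/\,\|\hat w_{n,m}\|.$$
It corresponds to $G^{\rm pred}(x)$ in Theorem 3 of Balabdaoui and Chen (2026b), for $x$ in the null block. For fixed $p$, that gain is exactly $1$.

### 3.1 Small ratios of dimension to sample size

- **(A4)** $\rho_0,\rho_1$ have bounded continuous derivatives of orders two to four, and $\tilde H$ has bounded continuous derivatives of orders one to three.

The logistic and probit links satisfy (A4). Let $\vartheta=\log\{H/(1-H)\}$. With $H,\vartheta$ and their derivatives evaluated at $\theta_0^\top V$, and those of $\tilde H$ at $\theta_0^\top\tilde V$, define
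$$I=\mathbb E[H'\vartheta'],\quad M=\mathbb E[H'\vartheta'VV^\top],\quad e=\mathbb E[H'\vartheta''V],\quad f=\mathbb E[H''\vartheta'V],$$
$$a=\mathbb E[\tilde H'\tilde V],\quad b=\pi(1-\pi),\quad d=a^\top M^{-1}a,$$
$$\zeta=\mathbb E\tilde H''-a^\top M^{-1}f,\qquad\chi=a^\top M^{-1}e.$$
The quantities $a,b,d$ are those of the fixed-dimensional theory.

**Theorem 2.** *Suppose that (A4) holds and $a\neq0$. Fix $\lambda\in[0,\infty)$ and put*
$$G_1=\frac{\zeta(\zeta-\chi)}{2I^2(d+\lambda b)}.$$
*For every $\eta>0$ there is $\gamma_0>0$ such that, if $\gamma<\gamma_0$, then whp both estimators exist and every SSLEMLE satisfies*
$$|G-1-G_1\gamma|\le\eta\gamma.$$

The proof is in Appendix B. In particular, if $G_1<0$, then at every sufficiently small $\gamma>0$ the unmatched data make all $p-k$ null coefficients less precise.

**Corollary 1.** *Fix $\lambda$ and a link $H$ satisfying (A1) and (A4).*

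*(i) We always have $G_1\ge-e^\top M^{-1}e/(8I^2)$. If $e\ne0$, there is an unmatched model with $G_1<0$, and it attains this bound when $\lambda=0$.*

*(ii) The inequality $G_1\ge0$ holds in every model covered by Theorem 2 if and only if $H(x)=1/(1+\exp(-c_0-c_1x))$ for some $c_0\in\mathbb R$ and $c_1>0$.*

*Proof.* The bound follows from $\zeta(\zeta-\chi)\ge-\chi^2/4$ and $\chi^2\le d\,e^\top M^{-1}e$. If $e\neq0$, take $\tilde V\equiv e$ and $\tilde H(x)=\Phi(x-\theta_0^\top e-u)$. Then $a=\varphi(u)e$, and
$$\zeta=\varphi(u)(u-e^\top M^{-1}f),\qquad\chi=\varphi(u)\,e^\top M^{-1}e>0.$$
Choosing $u$ so that $\zeta=\chi/2$ gives equality in both inequalities. This proves (i).

If $\vartheta$ is affine, then $e=0$ and so $G_1\ge0$. Otherwise, choose $k=1$, $V\equiv1$ and $\theta_0$ with $\vartheta''(\theta_0)\neq0$. Then $e\ne0$, and (i) applies. ∎

**Remark 1.** The proof of Theorem 2 shows that the matched MLE misstates the unmatched proportion by about $\gamma\zeta/(2I)$. This error does not vanish as $m$ grows, and correcting it changes the scale of the whole null block. The term $\chi$ comes from the correlation between the score and the observed information, which is absent for the canonical link.

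### 3.2 Near and beyond the separation threshold

- **(A5)** $H$ is logistic or probit, and $\tilde H(x)=H_1(c_0+c_1x)$ with $c_1>0$ and $H_1$ logistic or probit.

Write $\Psi_\gamma$ for $\Psi^\rho_\gamma$ with $\rho=-\log H$, and put $Q(\theta,s)=\mathbb E\tilde H(\theta^\top\tilde V+sZ)$.

**Theorem 3.** *Suppose that (A3) and (A5) hold, that $\gamma_U<\infty$, and that $\lambda=0$.*

*(i) There is $\gamma_1<\gamma_M$ such that, for every $\gamma\in(\gamma_1,\gamma_U)$, the function $\Psi_\gamma$ has a unique minimizer $(\theta_U,s_U)$ on $\{Q=\pi\}$, and*
$$(\hat\theta_{n,m},\|\hat w_{n,m}\|)\to(\theta_U,s_U)\quad\text{in probability.}$$

*(ii) For every $K<\infty$ there is $\gamma_2<\gamma_M$ such that $G>K$ whp whenever $\gamma\in(\gamma_2,\gamma_M)$.*

The proof is in Appendix C. On $(\gamma_M,\gamma_U)$, where the matched MLE does not exist, $\sqrt m$ times each null coefficient of the SSLEMLE thus converges in law to $\mathcal N(0,s_U^2/\gamma)$.

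## 4 The threshold and the gain in specific settings

### 4.1 One population for both samples

A link is a *normal scale mixture* if $H(x)=\mathbb E\Phi(x/\sigma)$ for a random $\sigma>0$. The probit and logistic links are examples (Andrews and Mallows, 1974).

**Theorem 4.** *Suppose that $\tilde V$ has the law of $V$, that $\tilde H=H$ is a normal scale mixture, and that $\pi\ne1/2$. Then (A3) holds, and $\gamma_M<\gamma_U<\infty$.*

The proof is in Appendix D. For imbalanced logistic and probit regression, Theorems 1 and 3 therefore apply at every signal strength, with or without an intercept.

**Example with an intercept only.** Let $V\equiv1$. Then $z(t)=t$ and $t_*$ is the $\pi$-expectile of $Z$. Theorem 4 reduces to the familiar comparison between normal expectiles and quantiles, and
$$\gamma_U=F(q)=2\pi(1-\pi)(1+q^2)-(2\pi-1)q\varphi(q).$$
For $\pi=0.9$, the threshold rises from $\gamma_M\approx0.256$ to $\gamma_U\approx0.296$.

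### 4.2 Shifted and rescaled links

**Example with a shifted logistic link.** Let $V=\tilde V\equiv1$ and $\theta_0=0$. Let $H$ be logistic and $\tilde H(x)=H(x+c_0)$ with $c_0\neq0$, so that only the matched sample is balanced. Then $F(t)=(1+t^2)/2$ and (A3) holds, with
$$\gamma_M=\tfrac12,\qquad\gamma_U=\tfrac12(1+q^2).$$
When $\lambda=0$, we also have $G_1=2(2\pi-1)^2$. For $\pi=0.01$, enough unmatched data make the estimator exist up to $p\approx3.2\,m$.

**Example with a rescaled probit link.** Let $H=\Phi$ and $\tilde H(x)=\Phi(cx)$. Then $f=-M\theta_0$, so $\zeta=(1-c^2)\theta_0^\top a$.

Take $V=\tilde V\equiv1$ and $\theta_0=2$. Then $\chi/a=\vartheta''(2)/\vartheta'(2)\approx0.318$, and $G_1<0$ for $0.92\le c<1$ and every $\lambda$. By continuity, the loss persists when $V$ and $\tilde V$ are $\mathcal N(1,\sigma^2)$ with $\sigma$ small. So it occurs in the setting of differently scaled links studied by Balabdaoui and Chen (2026b). The loss is modest: the smallest value of $G_1$ in this example is about $-0.1$.

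## 5 Conclusions, discussion and future work

With many covariates, one unmatched proportion can change the precision of every null coefficient and move the boundary of existence. The guarantee against harm extends to first order in $p/m$ for the logistic link only.

The results have limits. The covariates are Gaussian, and $G$ compares the null coefficients of the two estimators without rescaling or bias correction. We have not determined the gain between the ranges of Theorems 2 and 3, nor the exact existence threshold at a fixed $\lambda>0$. When (A3) fails, Theorem 1 gives only a lower bound on the threshold. A matching upper bound would in general require maximizing a norm over a random polyhedron, which convex Gaussian comparison does not handle.

## A Proofs of the comparison lemma and of existence

We use the Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015), in the form of Han and Ren (2022, Theorem 3.1). Let the matrix $\mathbf W$ and the vectors $\mathbf Z,g$ have independent standard normal entries. For compact sets $S_1,S_2$ and continuous $\psi$, put
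$$\mathcal P=\min_{(\theta,w)\in S_1}\max_{u\in S_2}\{u^\top\mathbf Ww+\psi(\theta,u)\},$$
$$\mathcal P'=\min_{(\theta,w)\in S_1}\max_{u\in S_2}\{\|w\|\mathbf Z^\top u+\|u\|g^\top w+\psi(\theta,u)\}.$$
Then $\mathbb P(\mathcal P\le c)\le2\mathbb P(\mathcal P'\le c)$ for all $c$. If the sets are convex and $\psi$ is convex–concave, then also $\mathbb P(\mathcal P\ge c)\le2\mathbb P(\mathcal P'\ge c)$.

**Proof of Lemma 1.** The minimum defining $\Psi^\rho_\gamma$ is attained, by weak compactness in $L^2$. Convexity holds because the constraint $\|\Delta\|_2\le\sqrt\gamma s$ is convex in $(s,\Delta)$.

Condition on $(V_i,Y_i)_{i\le m}$. The matrix $\mathbf W$ with rows $\varepsilon_iW_i^\top$ is standard Gaussian. Write $\rho(x)=\sup_u\{ux-\rho^*(u)\}$ in each term of $L^\rho$, and apply the theorem with $u_i\in[\rho'_-(-N),\rho'_+(N)]$. For fixed $m$, both optimal values are eventually constant as $N\to\infty$, so this restriction can be removed.

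In $\mathcal P'$, the best $w$ of norm $s$ is $-sg/\|g\|$ for every $u$. Also $-s\|g\|\|u\|=\min_{\|\delta\|\le s\|g\|}u^\top\delta$. By the minimax theorem, the auxiliary value at $(\theta,s)$, divided by $m$, is
$$\widehat\Psi(\theta,s)=\min_{\|\delta\|\le s\|g\|}\frac1m\sum_i\rho(\varepsilon_i\theta^\top V_i+sZ_i+\delta_i).$$

For a law $\nu$, let $\mathcal R(\nu,r)$ be the infimum of $\mathbb E\rho(\xi+\Delta)$ over pairs with $\xi\sim\nu$ and $\|\Delta\|_2\le r$. By Jensen's inequality, $\Delta$ may be taken to be a function of $\xi$. Hence $\Psi^\rho_\gamma$ and $\widehat\Psi$ are the values of $\mathcal R$ at the population and empirical laws of $\varepsilon\theta^\top V+sZ$, with radii $s\sqrt\gamma$ and $s\|g\|/\sqrt m$.

Coupling two laws and rescaling $\Delta$ shows that $\mathcal R$ is Lipschitz on bounded sets, in $r$ and in the 2-Wasserstein distance. This gives the asserted continuity. The empirical law of $(\varepsilon_iV_i,Z_i)$ converges in that distance, so $\widehat\Psi\to\Psi^\rho_\gamma$ uniformly on compact sets, in probability.

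The first comparison inequality now gives (i). The second, with $S_1=\{\theta\}\times\{\|w\|\le s\}$, gives (ii).

For (iii), choose $\eta>0$ with $\mathbb E(\varepsilon t^\top V+Z-\eta)_-^2<\gamma$, and take $\rho(x)=(x-\eta)_-$. Then $\widehat\Psi(t,1)=0$ whp. Letting $c\downarrow0$ in the second inequality gives $\min_{\|w\|\le1}L^\rho(t,w)=0$ whp. ∎

Write $\Psi^0_\gamma$ for $\Psi^\rho_\gamma$ with $\rho(x)=x_-$. It is positively homogeneous. On the half-sphere $\mathcal S=\{\|\theta\|^2+s^2=1,\ s\ge0\}$,
$$\Psi^0_\gamma(\theta,s)=0\iff s>0\text{ and }F(\theta/s)\le\gamma.\tag{3}$$
If $\xi$ has distribution function $\tilde H$, then $Q(r\beta)=\mathbb P(\beta^\top\tilde X\ge\xi/r)$. So for $\beta=(\theta,w)$ with $s=\|w\|>0$,
$$|Q(r\beta)-\Phi(z(\theta/s))|\le\mathbb E\min\{1,|\xi|/(rs)\}.\tag{4}$$

**Proof of Theorem 1(i).** The zero set in (3) is compact, and $z(\theta/s)\ne q$ on it because $\gamma<\gamma_U$. For some $\eta>0$, it is therefore contained in the relatively open set
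$$\mathcal O=\{(\theta,s)\in\mathcal S:s>\eta,\ |\Phi(z(\theta/s))-\pi|>4\eta\}.$$
Let $\beta=(\theta,w)$ be a unit vector. The following bounds hold whp, uniformly in $\beta$.

If $(\theta,\|w\|)\notin\mathcal O$, then (1) and Lemma 1(i) give $D(r\beta)\ge cr$ for a constant $c>0$.

If $(\theta,\|w\|)\in\mathcal O$, then (2) and (4) give $|Q_n(r\beta)-\bar Y|\ge\eta$ for all $r$ above a constant, provided $\lambda$ is small. Pinsker's inequality yields $D(r\beta)\ge2\eta^2n/m$, which exceeds $1$ if $\lambda$ is small.

Thus $D>1$ outside a fixed ball, whereas $D(\beta_0)<1$ by (1). Since $D$ is continuous, the claim follows. ∎

Under (A3) we may assume $q>0$, by interchanging the labels, reflecting the links and replacing $\beta$ by $-\beta$. For $\gamma'<\gamma_U$, the compact convex set $\{F\le\gamma'\}$ avoids $\{z=q\}$, and it contains $t_*$ unless it is empty. Hence
$$z<q\quad\text{on }\{F\le\gamma'\}.\tag{5}$$

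**Proof of Theorem 1(ii).** We construct separating vectors whose predicted proportions lie on opposite sides of $\pi$.

Choose $t$ with $z(t)=q$ and $F(t)<\gamma$. Enlarging $t$ slightly gives $z(t)>q$ and preserves $F(t)<\gamma$. Lemma 1(iii) provides a separating $\beta^+=(t,w)$ with $\|w\|\le1$, and we may assume $w\neq0$. Its predicted proportion $\Phi(z(t/\|w\|))$ is at least $\Phi(z(t))>\pi$.

Next fix $\gamma'\in(\gamma_M,\gamma_U)$, and use only the first $\lfloor\gamma'm\rfloor$ covariates. By Lemma 1(iii), a separating vector $\beta^-$ still exists, again with nonzero null block. By (3) and (5), for some $\eta>0$ the function $\Psi^0_{\gamma'}$ is positive on the compact set
$$\big\{(\theta,s)\in\mathcal S:\tilde\mu^\top\theta\ge(q-\eta)(s^2+\theta^\top\tilde\Sigma\theta)^{1/2}\big\}.$$
By Lemma 1(i), whp this set contains no separating direction. So the predicted proportion of $\beta^-$ is below $\Phi(q-\eta)<\pi$.

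Choose $\beta^\pm$ as measurable functions of the matched sample, and put $N(\beta)=\#\{j:\beta^\top\tilde X_j>0\}$. By independence and Chebyshev's inequality, whp $N(\beta^-)<n\bar Y<N(\beta^+)$.

The separating vectors form an open convex set, and the hyperplanes $\tilde X_j^\perp$ are almost surely distinct. After a small perturbation of its endpoints, the segment $[\beta^-,\beta^+]$ crosses these hyperplanes one at a time. Since $n\bar Y$ is an integer, some separating $\beta$ lying on none of them has $N(\beta)=n\bar Y$.

As $r\to\infty$, we have $L(r\beta)\to0$ and $Q_n(r\beta)\to\bar Y$. Hence $\inf D=0$. But $D\ge L>0$ everywhere, so the infimum is not attained. ∎

## B Proof of the first-order gain formula

In this appendix, $O(\gamma^\alpha)$ denotes a quantity that, for some constant $C$ and every small $\gamma$, is whp at most $C\gamma^\alpha$ in norm. For $o(\gamma^\alpha)$, any $C>0$ works once $\gamma$ is small enough. Matrices carry the operator norm.

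Write $\rho^{(l)}=\rho_Y^{(l)}(\theta_0^\top V)$. Differentiating $\rho_y'=-(y-H)\vartheta'$ and using $H(1-H)\vartheta'=H'$ gives
$$\mathbb E[\rho'\mid V]=0,\qquad\mathbb E\rho'^2=\mathbb E\rho''=I,\qquad\mathbb E[\rho'\rho''V]=e,\qquad\mathbb E[\rho'''V]=f+2e.$$
The Fisher information is $\Sigma_2=\operatorname{diag}(M,I\cdot\mathrm{Id})$. For $j\le k$, the matrix $T_j=\mathbb E[\rho'''V_jXX^\top]$ is block diagonal, with null block $(f_j+2e_j)\mathrm{Id}$.

**Lemma 2.** *For fixed $C_0$, uniformly over $\|\delta\|\le C_0\sqrt\gamma$ and $j\le k$,*
$$\nabla^2L(\beta_0+\delta)=\Sigma_2+o(1),\tag{6}$$
$$\nabla\partial_jL(\beta_0+\delta)=\nabla\partial_jL(\beta_0)+T_j\delta+o(\sqrt\gamma).\tag{7}$$

*Proof.* We use two standard consequences of Bernstein's inequality and a net argument (Vershynin, 2018, Chapter 4). The second also uses a union bound over subsets. For $\gamma\le1$, whp:

- if $|\omega(V,Y)|\le\tau$, then $m^{-1}\sum_i\omega(V_i,Y_i)X_iX_i^\top$ is within $C\tau\sqrt\gamma$ of its mean;
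- for fixed $\alpha\in(0,1)$, every index set $S$ with $|S|\le\alpha m$ satisfies $\|m^{-1}\sum_{i\in S}X_iX_i^\top\|\le C\{\gamma+\alpha+\alpha\log(1/\alpha)\}$.

Put $\delta_i=\delta^\top X_i$. Since $m^{-1}\sum_i\delta_i^2=O(\gamma)$, a proportion $O(\sqrt\gamma)$ of the indices have $|\delta_i|>\gamma^{1/4}$. Treating these indices separately gives, uniformly over unit vectors $v$,
$$\frac1m\sum_i\min(1,|\delta_i|)(v^\top X_i)^2=O(\gamma^{1/4}).\tag{8}$$
As $\rho_y''$ is bounded and Lipschitz, (6) follows.

For (7), we must expand
$$\frac1m\sum_i\{\rho''_{Y_i}(\theta_0^\top V_i+\delta_i)-\rho_i''\}V_{ij}\,v^\top X_i.$$
Let $\tau=\gamma^{-1/8}$. The braces are bounded, so the indices with $\|V_i\|>\tau$ contribute $o(\sqrt\gamma)$, by Cauchy–Schwarz and the Gaussian tail of $V$.

For the other indices, replace the braces by $\rho_i'''\delta_i$. Each replacement has error at most $C\min(1,|\delta_i|)|\delta_i|$. By (8) and Cauchy–Schwarz, the total error is $O(\tau\gamma^{3/4})=o(\sqrt\gamma)$. The remaining sum is $v^\top(T_j+o(1))\delta$, by the first fact above. ∎

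**Proof of Theorem 2.** *Step 1: localization.* Put $g=\nabla_wL(\beta_0)$ and $\Gamma=\nabla^2_{\theta w}L(\beta_0)=m^{-1}\sum_i\rho_i''V_iW_i^\top$. Given $(V_i,Y_i)_{i\le m}$, the pairs formed by an entry of $g$ and the corresponding column of $\Gamma$ are i.i.d. centered Gaussian. Consequently,
$$\|g\|^2=\gamma I+o_P(1),\qquad\Gamma g=\gamma e+o_P(1),\qquad\Gamma=O(\sqrt\gamma).$$
Also $\nabla_\theta L(\beta_0)=o_P(1)$ and $\nabla^2_{\theta\theta}L(\beta_0)=M+o_P(1)$.

By (6), for large $C_0$ and small $\gamma$, whp $L(\beta_0+\delta)\ge L(\beta_0)+\gamma$ on the sphere $\|\delta\|=C_0\sqrt\gamma$. By convexity, this also holds outside the sphere. In view of (1) and $D\ge L$, both estimators exist and lie inside it.

*Step 2: the matched MLE.* Write $\hat\beta_m-\beta_0=(\delta_\theta,w)$. The score equation and (6) give $\delta_\theta=o(\sqrt\gamma)$ and $w=-g/I+o(\sqrt\gamma)$. Therefore
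$$\|w\|^2=\gamma/I+o(\gamma),\qquad\Gamma w=-\gamma e/I+o(\gamma).\tag{9}$$
Integrating (7) along the segment from $\beta_0$ to $\hat\beta_m$ yields
$$0=M\delta_\theta+\Gamma w+\tfrac12\|w\|^2(f+2e)+o(\gamma).$$
Thus $\delta_\theta=-\gamma M^{-1}f/(2I)+o(\gamma)$, in agreement with the classical bias formula of Cordeiro and McCullagh (1991). Taylor's formula gives
$$Q(\hat\beta_m)-\pi=a^\top\delta_\theta+\tfrac12\|w\|^2\,\mathbb E\tilde H''+o(\gamma)=\frac{\gamma\zeta}{2I}+o(\gamma).\tag{10}$$
Gaussian integration by parts gives
$$w^\top\nabla_wQ(\hat\beta_m)=\frac\gamma I\,\mathbb E\tilde H''+o(\gamma).\tag{11}$$
Since $\hat\beta_m$ is independent of the unmatched data, (10) and (11) also hold with $Q_n$ and $\bar Y$ in place of $Q$ and $\pi$.

*Step 3: the multiplier.* Put $h=\hat\beta_{n,m}-\hat\beta_m$, and let $\bar\Sigma$ be the average of $\nabla^2L$ over the segment joining the estimators. Stationarity of $D$ reads
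$$\bar\Sigma h=\nu\nabla Q_n(\hat\beta_{n,m}),\qquad\nu=\frac nm\,\frac{\bar Y-Q_n}{Q_n(1-Q_n)}\bigg|_{\hat\beta_{n,m}}.\tag{12}$$
We have $\nabla^2Q_n=O(1)$ everywhere and $\nabla Q_n(\beta_0)=(a,0)+O(\sqrt\gamma)$. So throughout the ball of Step 1, $\nabla Q_n=(a,0)+O(\sqrt\gamma)$ and $Q_n=\pi+o(1)$. By (6) and (12), $h=\nu\{(M^{-1}a,0)+o(1)\}$. It follows that
$$Q_n(\hat\beta_{n,m})-Q_n(\hat\beta_m)=\nu(d+o(1)),\qquad\bar Y-Q_n(\hat\beta_{n,m})=\nu(\lambda b+o(1)).$$
Adding these equations and using (10), we find
$$\nu=-\frac{\gamma\zeta}{2I(d+\lambda b)}+o(\gamma),\qquad h=O(\gamma),\qquad h_\theta=\nu M^{-1}a+o(\gamma).\tag{13}$$

*Step 4: the null block.* The lower block of (12) is
$$\bar\Sigma_{ww}h_w=\nu\nabla_wQ_n(\hat\beta_{n,m})-\bar\Sigma_{w\theta}h_\theta.\tag{14}$$
By (7), $\bar\Sigma_{w\theta}=\Gamma^\top+w(f+2e)^\top+o(\sqrt\gamma)$. Hence $h_w=O(\gamma^{3/2})$ and, by (9),
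$$w^\top\bar\Sigma_{w\theta}=(\gamma/I)(f+e)^\top+o(\gamma).$$
Take the inner product of (14) with $w$. Using (11) and $\nabla Q_n(\hat\beta_{n,m})=\nabla Q_n(\hat\beta_m)+O(\gamma)$, we get
$$I\,w^\top h_w=\nu(\gamma/I)(\zeta-\chi)+o(\gamma^2).$$
Finally,
$$G=\frac{\|w\|}{\|w+h_w\|}=1-\frac{w^\top h_w}{\|w\|^2}+O(\gamma^2)=1-\frac{\nu(\zeta-\chi)}I+o(\gamma).$$
Substituting (13) completes the proof. ∎

## C Proof of the limit near the separation threshold

We use the following result. If a random vector $\xi$ has an even log-concave density and $\pi>1/2$, then the $\pi$-quantile of $u^\top\xi$ is a convex function of $u$. See Lagoa et al. (2005) and Bobkov (2010); the case of convex bodies is due to Meyer and Reisner (1991).

**Proof of Theorem 3.** Assume $q>0$, and let $\xi_1$ have distribution function $H_1$. The $\pi$-quantile $\tau(r)$ of $\xi_1+rZ$ is convex and even in $r$. The difference $Q(\theta,s)-\pi$ has the sign of
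$$B(\theta,s)=c_0+c_1\tilde\mu^\top\theta-\tau\big(c_1(s^2+\theta^\top\tilde\Sigma\theta)^{1/2}\big),$$
which is concave, and nonincreasing in $s\ge0$. Hence $A=\{Q\ge\pi\}$ is closed and convex. It contains $(\theta_0,0)$, where $\Psi_\gamma\le\log2$.

*Step 1: compactness.* Fix $\gamma'<\gamma_U$. For $\gamma\le\gamma'$, we have $\Psi_\gamma\ge c_H\Psi^0_{\gamma'}$. Suppose that $\Psi^0_{\gamma'}$ stays bounded along a sequence in $A$ that tends to infinity. A subsequence of its directions converges to a zero $(\theta,s)\in\mathcal S$ of $\Psi^0_{\gamma'}$. By (3), (4) and (5), $Q$ tends to $\Phi(z(\theta/s))<\pi$ along this subsequence, which is a contradiction.

So $\Psi_\gamma$ attains its minimum $\Psi^*$ over $A$, and the minimizers are bounded uniformly in $\gamma\le\gamma'$.

*Step 2: $\Psi_\gamma$ has at most one minimizer on any convex set.* The loss $-\log H$ is strictly decreasing, so an optimal $\Delta$ satisfies $\Delta\ge0$ and $\|\Delta\|_2=\sqrt\gamma s$.

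Let $(\theta,s,\Delta)$ and $(\theta',s',\Delta')$ both be optimal. Their midpoint is optimal too, which forces equality in the triangle inequality for $\Delta+\Delta'$. Thus $\Delta=s\Delta_0$ and $\Delta'=s'\Delta_0$ for some $\Delta_0\ge0$. Strict convexity of the loss gives
$$\varepsilon(\theta-\theta')^\top V+(s-s')(Z+\Delta_0)=0\quad\text{almost surely.}$$
If $s\ne s'$, then $Z$ is bounded above by a function of $(V,Y)$, which is impossible. So $s=s'$, and then $\theta=\theta'$. Denote the minimizer over $A$ by $(\theta_U,s_U)$.

*Step 3: the constraint is active.* For $\gamma\ge\gamma_M$, add $(t_*,1,(\varepsilon t_*^\top V+Z)_-)$ to any feasible $(\theta,s,\Delta)$. The result is feasible, and the argument of the loss increases by $(\varepsilon t_*^\top V+Z)_+$. Hence $\Psi_\gamma$ has no unconstrained minimizer.

For $\gamma<\gamma_M$, (3) and Step 2 show that it has a unique unconstrained minimizer $(\theta_M,s_M)$. This point tends to infinity as $\gamma\uparrow\gamma_M$, since a finite limit point would minimize $\Psi_{\gamma_M}$. Its limiting directions are zeros of $\Psi^0_{\gamma_M}$, so $s_M\to\infty$ by (3).

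By Step 1, $(\theta_U,s_U)$ stays bounded as $\gamma\uparrow\gamma_M$. There is therefore $\gamma_1<\gamma_M$ such that
$$\inf\Psi_\gamma<\Psi^*\quad\text{for all }\gamma\in(\gamma_1,\gamma_U).\tag{15}$$
For these $\gamma$, convexity forces $Q(\theta_U,s_U)=\pi$. So $(\theta_U,s_U)$ is also the unique minimizer on $\{Q=\pi\}$.

*Step 4: $\inf D\le\Psi^*+o_P(1)$.* Fix a small $\eta>0$. Since $\gamma_U<\infty$, some $t$ has $z(t)>q$, and (4) shows that $B$ is positive somewhere. By concavity, there is $(\theta,s)$ near $(\theta_U,s_U)$ with $B(\theta,s)>0$ and $\Psi_\gamma(\theta,s)<\Psi^*+\eta$. Lemma 1(ii) and monotonicity of $B$ give, whp, a vector $\beta^+$ with
$$L(\beta^+)<\Psi^*+\eta,\qquad Q(\beta^+)>\pi+\delta,$$
for a constant $\delta>0$.

By (15), there is $(\theta',s')$ with $\Psi_\gamma(\theta',s')<\Psi^*-\eta$. Lemma 1(ii) gives $\beta^-=(\theta',w')$ with $\|w'\|\le s'$ and $L(\beta^-)<\Psi^*-\eta$. For small $\delta$, we have $\Psi_\gamma>\Psi^*-\eta$ on the compact set $\{(\theta',s):s\le s',\ Q\ge\pi-\delta\}$. Lemma 1(i) then forces $Q(\beta^-)<\pi-\delta$ whp.

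By (2), whp $Q_n=\bar Y$ at some point of $[\beta^-,\beta^+]$. At that point $D=L<\Psi^*+\eta$, by convexity of $L$.

*Step 5: convergence.* By Theorem 1(i), whp every SSLEMLE has norm at most $R$. By (1), (2) and $\lambda=0$, we have $Q(\hat\beta_{n,m})\to\pi$ in probability. For $\eta>0$ and sufficiently small $\delta$, the minimum of $\Psi_\gamma$ over
$$\{\|(\theta,s)\|\le R,\ \ Q\ge\pi-\delta,\ \ \|(\theta,s)-(\theta_U,s_U)\|\ge\eta\}$$
exceeds $\Psi^*$. Lemma 1(i) and Step 4 exclude this set, which proves (i).

For $\gamma<\gamma_M$, the matched MLE is whp bounded, by (1), (3) and Lemma 1(i). Parts (i) and (ii) of that lemma then give $\|\hat w_m\|\to s_M$ in probability. As $\gamma\uparrow\gamma_M$, we have $s_M\to\infty$ while $s_U$ stays bounded. This proves (ii). ∎

## D Proof of the sign condition for one population

**Lemma 3.** *If $K$ is a normal scale mixture and $\alpha>0$, then*
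$$x\mapsto\frac1x\log\frac{K(\alpha-x)}{K(-\alpha-x)}\qquad\text{and}\qquad x\mapsto\frac{\Phi^{-1}(K(x))}x$$
*are nonincreasing on $(0,\infty)$.*

*Proof.* The function $y\mapsto\Phi(-\sqrt y)$ is a mixture of decreasing exponentials, as one sees in polar coordinates (Craig's formula). So $\Lambda(y)=-\log K(-\sqrt y)$ is concave and increasing.

For $x\ge\alpha$, the first function is $4\alpha$ times the slope of the chord of $\Lambda$ over $[(x-\alpha)^2,(x+\alpha)^2]$. Both endpoints increase with $x$, so the slope is nonincreasing. For $x\le\alpha$, the function equals
$$\frac{\Lambda((x+\alpha)^2)-\Lambda(0)}{(x+\alpha)^2}\cdot\frac{(x+\alpha)^2}x+\frac{\log(2K(\alpha-x))}x,$$
and all three fractions are nonnegative and nonincreasing on $(0,\alpha]$.

For the second function, fix $r>0$. The ratio $K'(x)/\varphi(rx)$ is convex in $x^2$. Hence, on $(0,\infty)$, the difference $K(x)-\Phi(rx)$ is successively nondecreasing, decreasing and nondecreasing, with some pieces possibly empty. It vanishes at $0$ and at $\infty$, so a negative value cannot precede a positive one. As $r$ is arbitrary, the claim follows. ∎

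**Proof of Theorem 4.** Put $U=\theta_0^\top V$, and assume without loss of generality that $\pi>1/2$. Since
$$\pi=\mathbb E\,\Phi\big(\mathbb EU/(\sigma^2+\operatorname{Var}U)^{1/2}\big),$$
we have $\mathbb EU>0$ and $\pi<\mathbb P(U>0)$. As $r$ goes from $0$ to $\infty$, $\Phi(z(r\theta_0))$ goes from $1/2$ to $\mathbb P(U>0)$. Thus $\gamma_U<\infty$.

Put $T=t_*^\top V$, $S=T+Z$ and $\bar t=\mathbb ET$. It remains to prove that $\Phi(z(t_*))=\mathbb P(S>0)<\pi$. This is clear if $\bar t\le0$, so assume $\bar t>0$.

Let $\omega(x)=\mathbb E|x+Z|$, so that $\omega'=2\Phi-1$, and put
$$\Xi=(2H(U)-1)\omega(T)-T=2\,\mathbb E\big[S_-\mathbf 1_{\{Y=1\}}-S_+\mathbf 1_{\{Y=0\}}\,\big|\,V\big].$$
The equation $\nabla F(t_*)=0$ says that $\mathbb E[\Xi V]=0$. The link $H$ is Lipschitz by (A1), and Gaussian integration by parts gives
$$J\mu-A_1\Sigma t_*+A_2\Sigma\theta_0=0,\tag{16}$$
where $J=\mathbb E\Xi$, $A_1=1-\mathbb E[(2H(U)-1)\omega'(T)]>0$ and $A_2=2\mathbb E[H'(U)\omega(T)]\ge0$. We distinguish two cases by the sign of $J$. In both we use that Gaussian convolution preserves normal scale mixtures.

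*Case 1: $J\ge0$.* Multiplying (16) by $\theta_0^\top$ shows that $\operatorname{Cov}(S,U)\ge0$. So $\mathbb P(Y=1\mid S)=K(\alpha+\kappa S)$ for some $\alpha\in\mathbb R$, $\kappa\ge0$ and a normal scale mixture $K$. Let $\varphi_S$ be the density of $S$, and for $s>0$ put
$$f_1(s)=K(\alpha-\kappa s)\varphi_S(-s),\qquad f_0(s)=K(-\alpha-\kappa s)\varphi_S(s).$$
Then
$$\pi-\mathbb P(S>0)=\int_0^\infty(f_1-f_0)\,ds,\qquad\frac J2=\int_0^\infty s(f_1-f_0)\,ds.$$
If $\alpha\le0$, then $f_1<f_0$, contradicting $J\ge0$. So $\alpha>0$.

Since $\varphi_S(-s)/\varphi_S(s)=\exp(-2\bar ts/\operatorname{Var}S)$, Lemma 3 shows that $s^{-1}\log(f_1/f_0)$ is nonincreasing; for $\kappa=0$ this is immediate. It is positive near $0$. Hence, for some $s_0\in(0,\infty]$, we have $f_1>f_0$ on $(0,s_0)$ and $f_1\le f_0$ beyond. If $s_0=\infty$, we are done. Otherwise,
$$s_0\int_0^\infty(f_1-f_0)\,ds>\int_0^\infty s(f_1-f_0)\,ds\ge0.$$

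*Case 2: $J<0$.* Multiplying (16) by $t_*^\top$ gives $\operatorname{Cov}(T,U)>0$, so $v=\operatorname{Var}T>0$. Put $\kappa=\operatorname{Cov}(T,U)/v$, $y=\theta_0-\kappa t_*$ and $\alpha=\mu^\top y$. Then $\mathbb P(Y=1\mid T)=K(\alpha+\kappa T)$ for a normal scale mixture $K$. Since $y^\top\Sigma t_*=0$, multiplying (16) by $y^\top$ gives $J\alpha+A_2\,y^\top\Sigma y=0$. Thus $\alpha\ge0$.

Let $\phi(x)=K(\alpha+\kappa x)-\Phi(x)$. We must show that $\mathbb E\phi(T)=\pi-\mathbb P(S>0)$ is positive.

The quantity $x-\omega(x)\omega'(x)$ is the covariance of $|x+Z|$ and $\operatorname{sign}(x+Z)$. It has the sign of $x$, because the conditional mean of $\operatorname{sign}(x+Z)$ given $|x+Z|$ is $\tanh(x|x+Z|)$. So the equation $\mathbb E[\Xi T]=0$ gives
$$2\,\mathbb E[T\omega(T)\phi(T)]=\mathbb E\big[T\{T-\omega(T)\omega'(T)\}\big]>0.$$
As $\alpha\ge0$, we have $\phi(-x)\ge-\phi(x)$. Pairing $x$ with $-x$ yields
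$$\mathbb E\big[|T|\omega(|T|)\phi(|T|)\big]>0,\qquad\mathbb E\phi(T)\ge\mathbb E\big[\phi(|T|)\tanh(\bar t|T|/v)\big].\tag{17}$$

By Lemma 3 and $\alpha\ge0$, the function $\Phi^{-1}(K(\alpha+\kappa x))/x$ is nonincreasing for $x>0$. So $\phi\ge0$ on an interval $(0,x_0)$ and $\phi\le0$ beyond it, with $x_0>0$ by (17). If $x_0=\infty$, then (17) gives the claim at once. Otherwise, note that $r(x)=\tanh(\bar tx/v)/(x\omega(x))$ is positive and decreasing on $(0,\infty)$. Therefore
$$\mathbb E\phi(T)\ge r(x_0)\,\mathbb E\big[|T|\omega(|T|)\phi(|T|)\big]>0.$$

In both cases $z(t_*)<q$. Hence (A3) holds and $\gamma_U>\gamma_M$. ∎
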